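\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}
\usepackage{theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{An elementary proof of Furuichi's trace inequality\\ on the Tsallis relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Furuichi's upper bound for the Tsallis relative entropy of positive definite matrices, with parameters $0<\lambda\leq 1$ and $p\geq 1$, is proved by computing one derivative. The proof needs only the spectral theorem and calculus, and it works for all $p\geq\lambda$. A short proof of his maximum entropy theorems is also included.

\section{Introduction}
The Tsallis entropy \cite{Tsa} is a one-parameter deformation of the Boltzmann--Gibbs entropy. Furuichi, Yanagi and Kuriyama \cite{FYK} compared the corresponding relative entropy with the Tsallis relative operator entropy. Furuichi \cite[Theorem 3.3]{Fur} extended their bound to a family of bounds, which is equivalent to
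\begin{equation}\label{main}
\Tr[X(X^{-p/2}Y^pX^{-p/2})^{\lambda/p}]\leq \Tr[X^{1-\lambda}Y^{\lambda}]
\end{equation}
for positive definite matrices $X$ and $Y$, $0<\lambda\leq 1$ and $p\geq 1$. We regard this as the main theorem of \cite{Fur}. Its proof there combines three theorems: the Golden--Thompson inequality, its complement by Hiai and Petz \cite{HP}, and Araki's inequality \cite{Ara}.

The shortest other route known to us is the log-majorization of Bebiano, Lemos and da Provid\^encia \cite{BLP}. It implies
\begin{equation}\label{blp}
\Tr[A^{r+s}B^s]\leq \Tr[A^r(A^{1/2}BA^{1/2})^s]\qquad (A,B>0,\ r\geq 0,\ 0<s\leq 1).
\end{equation}
The choice $A=X^p$, $B=X^{-p/2}Y^pX^{-p/2}$, $r=(1-\lambda)/p$, $s=\lambda/p$ gives (\ref{main}) for all $p\geq\lambda$, so this wider range is not new; see also \cite{FS}. That route requires the Furuta inequality, antisymmetric tensor powers, and the passage from log-majorization to traces. Liu and Cheng \cite{LC} replaced $A^r$ in (\ref{blp}) by any non-negative non-decreasing function of $A$, but their proof takes (\ref{blp}) as an input.

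We prove (\ref{main}) in Section 3 with none of these tools, and without the L\"owner--Heinz inequality. We join the two sides by a path, along which the derivative has a sign simply because $(x^a-y^a)(\log x-\log y)\geq 0$ for $x,y>0$ and $a\geq 0$. The two lemmas involved are well known and are proved here in a few lines each. Our contribution is the computation that reduces (\ref{main}) to them, which we have not seen elsewhere. (For $2\times 2$ matrices and exponents $s\geq 1$, Vuong \cite[Lemma 4.3]{Vuo} differentiates along a similar path using explicit eigenvalues.) Section 2 treats the two remaining theorems of \cite{Fur} and is not used in Section 3.

All matrices are complex and $n\times n$. We call $X$ positive, and write $X>0$, if it is positive definite. The set of positive semidefinite matrices of trace one is denoted by $D_n(\mathbb{C})$. Let $\lambda\in(-1,0)\cup(0,1]$. We put $\ln_\lambda X\equiv (X^\lambda-I)/\lambda$ for $X>0$, and $\exp_\lambda(X)\equiv(I+\lambda X)^{1/\lambda}$ when $I+\lambda X>0$. For $X\geq 0$ and $Y>0$, the Tsallis relative entropy and the Tsallis entropy are
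$$
D_\lambda(X|Y)\equiv\frac{\Tr[X-X^{1-\lambda}Y^\lambda]}{\lambda},\qquad
S_\lambda(X)\equiv\frac{\Tr[X^{1-\lambda}-X]}{\lambda}.
$$

\section{Maximum entropy principle for the Tsallis entropy}
Throughout this section, $\lambda\in(-1,0)\cup(0,1)$. We begin with the familiar non-negativity of $D_\lambda$ (cf.\ \cite{FYK}), proved by the usual argument for Klein's inequality.

\begin{Lem}\label{klein}
If $X,Y\in D_n(\mathbb{C})$ and $Y>0$, then $D_\lambda(X|Y)\geq 0$, with equality only if $X=Y$.
\end{Lem}
{\it Proof}:
Choose orthonormal bases with $Xe_i=x_ie_i$ and $Yf_j=y_jf_j$. Then
$$
D_\lambda(X|Y)=\sum_{i,j}g(x_i,y_j)|\langle e_i,f_j\rangle|^2,\qquad
g(x,y)\equiv\frac{(1-\lambda)x+\lambda y-x^{1-\lambda}y^\lambda}{\lambda}.
$$
The function $x\mapsto g(x,y)$ is strictly convex on $[0,\infty)$ and vanishes with its derivative at $x=y$. So the sum is non-negative. If it is zero, then $(x_i-y_j)\langle e_i,f_j\rangle=0$ for all $i,j$, which means $X=Y$.
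\hfill\qed

\medskip
The next statement contains Theorems 2.1 and 2.3 of \cite{Fur}. The assumption made there for (ii), that $n$ is sufficiently large, is not needed.

\begin{The}
Let $H\neq 0$ be Hermitian, $Z_\lambda\equiv\Tr[\exp_\lambda(-H/\|H\|)]$ and $Y\equiv Z_\lambda^{-1}\exp_\lambda(-H/\|H\|)$, where $\|\cdot\|$ is the operator norm. Let $X\in D_n(\mathbb{C})$ and $c_\lambda\equiv\Tr[X^{1-\lambda}]$.
\begin{itemize}
\item[(i)] If $\Tr[X^{1-\lambda}H]=0$, then $S_\lambda(X)\leq -c_\lambda\ln_\lambda Z_\lambda^{-1}$.
\item[(ii)] If $\Tr[X^{1-\lambda}H]\leq\Tr[Y^{1-\lambda}H]$ and $c_\lambda\leq\Tr[Y^{1-\lambda}]$, then $S_\lambda(X)\leq S_\lambda(Y)$.
\end{itemize}
\end{The}
{\it Proof}:
By the definitions, $Y>0$, $S_\lambda(X)=(c_\lambda-1)/\lambda$ and
\begin{equation}\label{linear}
\Tr[X^{1-\lambda}Y^\lambda]=Z_\lambda^{-\lambda}\left(c_\lambda-\lambda\,\Tr[X^{1-\lambda}H]/\|H\|\right).
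\end{equation}
\begin{itemize}
\item[(i)] By (\ref{linear}) and Lemma \ref{klein},
$$-c_\lambda\ln_\lambda Z_\lambda^{-1}-S_\lambda(X)=(1-c_\lambda Z_\lambda^{-\lambda})/\lambda=D_\lambda(X|Y)\geq 0.$$
\item[(ii)] For $\lambda>0$, the conclusion is a restatement of the second constraint. For $\lambda<0$, the two constraints and (\ref{linear}) give $\Tr[X^{1-\lambda}Y^\lambda]\leq\Tr[Y^{1-\lambda}Y^\lambda]=1$. Hence $D_\lambda(X|Y)\leq 0$, and $X=Y$ by Lemma \ref{klein}.
\hfill\qed
\end{itemize}

\section{On the upper bound for the Tsallis relative entropy}
We now turn to (\ref{main}). Two elementary facts are needed. The first is the standard integral formula for a fractional power.

\begin{Lem}{\bf (cf.\ \cite[Chapter V]{Bha})}\label{integral}
Let $0<s<1$ and $d\mu(u)\equiv k\,u^{s-1}du$, where $1/k\equiv\int_0^\infty v^{s-1}(1+v)^{-1}dv$. Then for $x>0$,
$$
x^s=\int_0^\infty\frac{x}{x+u}\,d\mu(u),\qquad
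s\,x^s=\int_0^\infty\frac{xu}{(x+u)^2}\,d\mu(u).
$$
\end{Lem}
{\it Proof}:
Substitute $u=xv$ in the first integral. Integration by parts shows that the second integral is $s$ times the first.
\hfill\qed

\begin{Lem}{\bf (\cite{Bou,Fuj})}\label{pair}
Let $X>0$, $W=f(X)$ and $L=g(X)$, where $f$ and $g$ are non-decreasing real functions on $(0,\infty)$. Then $\Tr[WRLR]\leq\Tr[WLR^2]$ for every Hermitian matrix $R$.
\end{Lem}
{\it Proof}:
Write $R=(r_{ij})$ in an orthonormal basis in which $X=\mathrm{diag}(x_1,\dots,x_n)$. The difference of the two traces is $\sum_{i,j}f(x_i)(g(x_i)-g(x_j))|r_{ij}|^2$. Pairing $(i,j)$ with $(j,i)$, we get
\begin{equation}\label{squares}
\Tr[WLR^2]-\Tr[WRLR]=\sum_{i<j}(f(x_i)-f(x_j))(g(x_i)-g(x_j))|r_{ij}|^2\geq 0.
\end{equation}
\hfill\qed

\begin{The}\label{the}
For positive matrices $X$ and $Y$, $0<\lambda\leq 1$ and $p\geq\lambda$ (in particular, for $p\geq 1$),
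\begin{equation}\label{bound}
D_\lambda(X|Y)\leq-\Tr\left[X\ln_\lambda\left((X^{-p/2}Y^pX^{-p/2})^{1/p}\right)\right].
\end{equation}
\end{The}
{\it Proof}:
By the definitions of $D_\lambda$ and $\ln_\lambda$, inequality (\ref{bound}) is the same as (\ref{main}). Put $s=\lambda/p$. If $s=1$, the two sides of (\ref{main}) coincide by cyclicity of the trace, so let $s<1$. For $0\leq t\leq p$, set
$$
W=X^{1-\lambda+st},\qquad C=X^{-t/2}Y^pX^{-t/2},\qquad F(t)=\Tr[WC^s].
$$
Then (\ref{main}) reads $F(p)\leq F(0)$, and it suffices to show that $F'\leq 0$.

With $L=\log X$, we have $W'=sWL$ and $C'=-\frac12(LC+CL)$. For $u>0$, let $R=C(C+uI)^{-1}=I-u(C+uI)^{-1}$, which is Hermitian. Lemma \ref{integral} gives
$$
C^s=\int_0^\infty R\,d\mu,\qquad sC^s=\int_0^\infty(R-R^2)\,d\mu,
$$
and the rule for differentiating an inverse gives
$$
R'=u(C+uI)^{-1}C'(C+uI)^{-1}=-\tfrac12\left\{(I-R)LR+RL(I-R)\right\}.
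$$
In particular $\|R'\|\leq\|L\|M/(M+u)$, where $M=\max_t\|C\|$. This bound is $\mu$-integrable, so we may differentiate under the integral sign. Since $W$ commutes with $L$, we have $\Tr[WR']=\Tr[WRLR]-\Tr[WLR]$. Therefore
\begin{align*}
F'(t)&=\int_0^\infty\left(\Tr[WL(R-R^2)]+\Tr[WR']\right)d\mu\\
&=\int_0^\infty\left(\Tr[WRLR]-\Tr[WLR^2]\right)d\mu\ \leq\ 0
\end{align*}
by Lemma \ref{pair}, because $x^{1-\lambda+st}$ and $\log x$ are non-decreasing in $x$.
\hfill\qed

\begin{Rem}
For $p>\lambda$, equality holds in (\ref{bound}) if and only if $XY=YX$. Sufficiency is clear. Conversely, equality makes $F$ constant, so $F'(p/2)=0$. The last integrand above is continuous and non-positive, hence zero for every $u>0$ at $t=p/2$. At this $t$ the function $x^{1-\lambda+st}$ is strictly increasing, so (\ref{squares}) gives $r_{ij}=0$ whenever $x_i\neq x_j$. Thus $X$ commutes with $R$, and so with $C$, $Y^p$ and $Y$.
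\end{Rem}

\begin{Rem}
Let $A,B>0$ and $0<s<1$, and let $f$ be non-negative and non-decreasing on $(0,\infty)$. The computation of $F'$ applies without change to
$$
W=f(A)A^{st},\qquad C=A^{(1-t)/2}BA^{(1-t)/2},\qquad L=\log A\qquad(0\leq t\leq 1).
$$
It yields $\Tr[f(A)A^sB^s]\leq\Tr[f(A)(A^{1/2}BA^{1/2})^s]$, the inequality of Liu and Cheng \cite[Theorem 4]{LC}, with no appeal to (\ref{blp}).
\end{Rem}

Finally, we recover the two consequences drawn in \cite{Fur}. The second was deduced there for $p\geq 1$, and here it follows for the whole range $p>0$ of Hiai and Petz. Another proof of it is given in \cite{CL}.

\begin{Cor}{\bf (\cite{FYK,HP})}
Let $X$ and $Y$ be positive matrices.
\begin{itemize}
\item[(i)] If $0<\lambda\leq 1$, then $D_\lambda(X|Y)\leq-\Tr[X\ln_\lambda(X^{-1/2}YX^{-1/2})]$.
\item[(ii)] If $p>0$, then $\Tr[X(\log X+\log Y)]\leq\frac1p\Tr[X\log(X^{p/2}Y^pX^{p/2})]$.
\end{itemize}
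\end{Cor}
{\it Proof}:
\begin{itemize}
\item[(i)] This is the case $p=1$ of Theorem \ref{the}.
\item[(ii)] Apply Theorem \ref{the} to $X$ and $Y^{-1}$, and let $\lambda\downarrow 0$ with $p$ fixed.
\hfill\qed
\end{itemize}

\end{document}
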